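# Influence Maximization with Restricted Seeds: Nearly Linear Time under the Independent Cascade Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a social network with $n$ nodes and $m$ edges, *influence maximization (IM)* seeks seed nodes whose cascade is as large as possible in expectation. When any $k$ nodes may be chosen, a $(1-1/e-\epsilon)$-approximation can now be computed in nearly linear time. When the seeds must come from a given candidate set, sampling reverse reachable sets can take $\Theta(n(m+n))$ time, because the influential nodes at which the searches could stop may be ineligible.

We give a randomized $(1-1/e-\epsilon)$-approximation for IM with an arbitrary candidate set, and with quotas on disjoint groups of candidates, that runs in $(m+n)\cdot\mathrm{poly}(\log n,1/\epsilon)$ time. It applies to every directed network under the Independent Cascade (IC) model and to every number of seeds. With weighted targets, the time is multiplied by a factor nearly linear in the logarithm of the ratio between the total weight and a given lower bound on the optimum. The algorithm also handles any matroid of rank $r$, with $(n+r^2)\cdot\mathrm{poly}(\log n,1/\epsilon)$ additional independence queries and operations. For a budget in which each seed costs at most an $\omega$ fraction of the total, the ratio is $1-1/e-\epsilon-2\omega$.

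The main ingredient is a new inequality for directed IC networks. It shows that marginal gains which arise only under unlikely outcomes of the current cascade can be discarded, while the submodular inequality behind greedy selection remains almost intact.

Additional Key Words and Phrases: Influence Maximization; Sampling; Correlation Inequalities

## 1 INTRODUCTION

A cascade model describes how the adoption of a product or an opinion passes from user to user. The *influence maximization (IM)* problem asks which users should be seeded so that the expected number of adopters is largest. Kempe et al. [13] show that the objective is monotone and submodular under the *Independent Cascade (IC)* model, which yields a $(1-1/e-\epsilon)$-approximation. The problem contains maximum coverage, so the constant $1-1/e$ cannot be improved unless P = NP. Most later work therefore concerns running time.

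Borgs et al. [6] introduce *reverse reachable (RR) sets*, and Tang et al. [18] use them to select $k$ seeds in $O(k(m+n)\log n/\epsilon^2)$ expected time. Guo et al. [11] study the cost of generating these sets and address highly influential networks, where RR sets are very large. Their algorithm HIST first selects a few seeds as *sentinels*, and stops every later RR set as soon as it meets one. Recently, Seddighin [16] and Zhang [20] removed the factor $k$ from the worst-case bound for the classical problem, in which any $k$ nodes may be chosen.

Stopping at a sentinel is valid because the sentinel belongs to the solution. In applications, however, the most influential users may refuse to take part, be too expensive, or belong to a group whose quota is full. The following example shows the effect.

Take a directed path of $n/2$ ineligible nodes, with all probabilities equal to 1. Each of the other $n/2$ nodes is a candidate and has one edge to the start of the path. This edge has probability $1/n$, except for one candidate, for which it has probability $100/n$. That candidate has influence 51, and the others have influence 1.5. It takes $\Omega(n)$ RR sets in expectation to see the good candidate once, and an RR set visits $\Omega(n)$ nodes in expectation before it can meet any candidate. Sampling thus takes quadratic time, with or without sentinels.

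In this paper, we show that restricted seeds can be handled in nearly linear time on every directed IC network. Our algorithm, CLIP, returns a $(1-1/e-\epsilon)$-approximation in $(m+n)\cdot\mathrm{poly}(\log n,1/\epsilon)$ time for any candidate set and any quotas on disjoint groups. Theorem 1 also gives the bounds for weighted targets, general matroids, and budgets with small costs. We are not aware of an earlier bound that is nearly linear for all seed-set sizes once the seeds are restricted.

CLIP combines forward and reverse sampling. It simulates a forward cascade from the current seeds, deletes the activated nodes, and estimates the influence of every node in the remaining graph. The average over cascades is the marginal gain. The difficulty is that we can afford only polylogarithmically many cascades, while a candidate may earn all of its gain on outcomes of probability $1/n$.

Our main technical result (Theorem 2) shows that such gains can be ignored. We *clip* the gain of each candidate so that its unlikely outcomes no longer count. A clipped gain can be far below the true gain. Nevertheless, for every set $O$, the clipped gains of its members add up to at least the joint gain of $O$, up to a small fraction of the total influence. This suffices for greedy selection.

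To estimate all influences in the remaining graph, we adapt the reliability algorithm of Feng et al. [10]. In our setting, it stops RR sets at sentinels that need not be seeds. A second inequality (Lemma 4) brings its cost down to nearly linear.

The results are theoretical. The polynomial in $\log n$ and $1/\epsilon$ has large degree, and we make no claim about practical speed.

Section 2 states the problem and the main theorem. Section 3 analyzes clipped gains, and Section 4 shows how to test them. Section 5 presents CLIP, and Section 6 discusses further related work.

## 2 PRELIMINARIES

### 2.1 Problem Definition

Let $G=(V,E)$ be a simple directed graph with $n\ge2$ nodes and $m$ edges. Under the IC model, each edge $e$ is *live* independently with probability $p(e)$. We write $S\leadsto t$ if a live path, possibly of length zero, leads from $S$ to $t$. The graph $G-D$ is obtained by deleting the nodes of $D$.

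Each node $t$ has a weight $b(t)\ge0$. The expected influence of $S$ is

$$\mathsf I(S)=\sum_{t\in V}b(t)\Pr[S\leadsto t].$$

The usual objective has $b\equiv1$.

**Definition 1 (IM with Restricted Seeds).** *Given $G$, $b$, a candidate set $C\subseteq V$, and a constraint on subsets of $C$, find a feasible set of maximum expected influence. The constraint is either a matroid on $C$, or a budget $\sum_{c\in S}w_c\le1$ with costs $0\le w_c\le\omega$.*

We denote the optimal value by $OPT$ and assume that every single candidate is feasible. Choosing at most $k$ candidates, or at most $k_i$ from the $i$-th of several disjoint groups, is a *partition matroid* constraint. Arithmetic operations, logarithms, uniform random numbers and independence queries have unit cost.

**Theorem 1.** *Let $\epsilon\in(0,1)$ and a number $0<\mu\le OPT$ be given. Put $L=\log_2(2b(V)/\mu)$ and*

$$\mathcal T=(m+n)\cdot L\cdot(\log(nL)/\epsilon)^{O(1)}.$$

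*Under the IC model, CLIP returns a feasible set that has the following approximation ratio with probability at least $1-1/n$.*

1. *For a partition matroid, the ratio is $1-1/e-\epsilon$ and the time is $O(\mathcal T)$.*
2. *For any matroid of rank $r$, the ratio is $1-1/e-\epsilon$. The time is $O(\mathcal T)$ plus $(n+r^2)(\log n/\epsilon)^{O(1)}$ independence queries and operations.*
3. *For a budget, the ratio is $1-1/e-\epsilon-2\omega$ and the time is $O(\mathcal T)$.*

*If $b\equiv1$, one may take $\mu=1$, so that $\mathcal T=(m+n)(\log n/\epsilon)^{O(1)}$.*

From now on, we scale $b$ and $\mu$ so that $b(V)=1$. For $x\in[0,1]^V$, let $S_x$ contain each node $v$ independently with probability $x_v$. Table 1 collects the related notation.

Table 1. Frequently used notation.

| Notation | Description |
|---|---|
| $\mathsf I(x)$ | the multilinear extension $\mathbb E[\mathsf I(S_x)]$ |
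| $F_x$ | the random set of nodes activated by $S_x$ |
| $\Delta_c(x)$ | the marginal gain $\mathbb E[\mathsf I(S_x\cup\{c\})-\mathsf I(S_x)]$ |
| $Y_c(F)$ | the expected influence of $c$ in $G-F$, equal to 0 if $c\in F$ |
| $\gamma_c(x)$ | the clipped gain of $c$ (Section 3) |
| $H_n$ | the harmonic number $\sum_{i\le n}1/i$ |

### 2.2 Existing Solutions

**RR-set-based solutions.** An RR set consists of the nodes that reach a root drawn according to $b$. It intersects $S$ with probability $\mathsf I(S)$. RR sets have been used with weighted targets [15], budgets [5] and matroids [12]. For seed sets of size $k$, the standard analysis needs about $k\log n/(\epsilon^2OPT)$ samples, each of which can cost $\Theta(m+n)$.

**Continuous greedy.** For a matroid constraint, the ratio $1-1/e$ is obtained by maximizing the multilinear extension and then rounding [7]. We use the following rounding result.

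**Lemma 1 ([8]).** *Let $y$ be the average of the indicator vectors of $q$ bases of a matroid of rank $r$. Swap rounding returns a random base $S$ such that, for every monotone submodular $f$, the mean of $f(S)$ is at least the multilinear extension of $f$ at $y$. It never evaluates $f$. It performs at most $qr$ exchanges, each found with $O(r)$ independence queries.*

In a partition matroid, any two elements of the same group can be exchanged, so rounding takes $O(qn)$ time.

**Conditional correlation.** We also use the directed form of a theorem of van den Berg, Häggström and Kahn.

**Lemma 2 ([4, Section 3]).** *Let the edges of a finite directed graph be live independently, and suppose that $\Pr[s\not\leadsto t]>0$. Let $\mathcal C$ be the set of edges on live paths starting at $s$. Conditioned on $s\not\leadsto t$, any two decreasing functions of $\mathcal C$ have nonnegative covariance.*

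Parallel edges are covered by subdividing them, and probabilities 0 and 1 by continuity.

## 3 CLIPPED MARGINAL GAINS

### 3.1 A Submodular Inequality without Rare Outcomes

Conditioning on $F_x=F$ does not affect the edges whose tails lie outside $F$. Moreover, every live path to a node outside $F$ avoids $F$. Hence

$$Y_c(F_x)=\sum_t b(t)\Pr[c\leadsto t,\ t\notin F_x\mid F_x],\qquad \Delta_c(x)=\mathbb E[Y_c(F_x)].\tag{1}$$

Fix $K\ge1$ and let $\varphi_c(\tau)=\mathbb E[\min\{Y_c(F_x),K\tau\}]$. The *clipped gain* of $c$ is

$$\gamma_c(x)=\max\{\tau\ge0:\varphi_c(\tau)\ge\tau\}.$$

The function $\varphi_c$ is continuous and concave, vanishes at 0, and is at most $\Delta_c(x)$. Thus $\varphi_c(\tau)\ge\tau$ exactly when $\tau\le\gamma_c(x)$, and $\varphi_c(\gamma_c(x))=\gamma_c(x)\le\Delta_c(x)$. Since $Y_c$ is decreasing in $F$, both $\gamma_c(x)$ and $\Delta_c(x)$ are nonincreasing in $x$.

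For $\tau>\gamma_c(x)$, we have $K\tau\Pr[Y_c(F_x)\ge K\tau]\le\varphi_c(\tau)<\tau$. Letting $\tau$ decrease to $\gamma_c(x)$ gives

$$\Pr[Y_c(F_x)>K\gamma_c(x)]\le1/K.\tag{2}$$

Clipping can erase a large gain. If the current seeds miss $c$ with probability less than $1/K$, then $\gamma_c(x)=0$, however influential $c$ is. The next theorem shows that little is lost jointly.

**Theorem 2.** *For every directed IC network, every $x\in[0,1]^V$ and every $O\subseteq V$,*

$$\sum_{c\in O}\gamma_c(x)\ \ge\ (1-\xi)\,\mathbb E[\mathsf I(S_x\cup O)]-\mathsf I(x),\qquad \xi=9(1+\log_2n)K^{-1/10}.$$

The theorem rests on a statement about a single target. A union bound would give a factor $|O|$ in place of the logarithm below.

**Lemma 3.** *Let $S,O\subseteq V$ with $O\ne\emptyset$, let $t\in V$, and let $F$ be the set activated by $S$. For each $c\in O$, let $\mathcal E_c$ be an event that is a decreasing function of $F$, with $\Pr[\mathcal E_c]\le\delta$ for some $\delta>0$. Let $\mathcal B$ be the event that*

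- *$O\leadsto t$ and $S\not\leadsto t$; and*
- *$\mathcal E_c$ occurs for every $c\in O$ that reaches $t$.*

*Then*

$$\Pr[\mathcal B]\le9(1+\log_2|O|)\,\delta^{1/10}\,\Pr[S\cup O\leadsto t].$$

**Proof of Theorem 2.** The case $O=\emptyset$ is trivial. Otherwise, represent $S_x$ by one new seed with an edge of probability $x_v$ to each node $v$. Let $\mathcal E_c=\{Y_c(F_x)>K\gamma_c(x)\}$. These events are decreasing, and by (2), Lemma 3 applies with $\delta=1/K$. Write $\mathcal B_t$ for its event with target $t$. By (1),

$$\gamma_c(x)\ge\mathbb E\big[Y_c(F_x)\mathbf 1_{\neg\mathcal E_c}\big]=\sum_tb(t)\Pr[c\leadsto t,\ t\notin F_x,\ \neg\mathcal E_c].$$

Summing over $c\in O$ gives

$$\sum_{c\in O}\gamma_c(x)\ge\sum_tb(t)\big(\Pr[O\leadsto t,\ t\notin F_x]-\Pr[\mathcal B_t]\big).$$

The positive terms add up to $\mathbb E[\mathsf I(S_x\cup O)]-\mathsf I(x)$. By Lemma 3, the subtracted terms add up to at most $\xi\,\mathbb E[\mathsf I(S_x\cup O)]$. ∎

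### 3.2 Theoretical Analysis

We generate the RR set of $t$ one edge at a time. Each step may correlate the event $\mathcal E_c$ with the event that $c$ gains $t$. We bound this correlation, for all $c$ at once, by the relative variance of one bounded martingale.

**Proof of Lemma 3.** Put $f=\Pr[S\cup O\leadsto t]$. Since $\Pr[\mathcal B]\le f$, we may assume that $\delta^{1/10}\le1/2$. Replace every edge of probability less than 1 by finitely many independent parallel edges of probability at most $1/10$, keeping the probability that at least one is live. This preserves the law of the reachability relation.

Let $R\subseteq V$ be the set of nodes that reach $t$, and let $N=|R\cap O|$. For each integer $0\le j\le\log_2|O|$, put $\mathcal B_j=\mathcal B\cap\{2^j\le N<2^{j+1}\}$. It suffices to prove that

$$\Pr[\mathcal B_j]\le9\delta^{1/10}f.\tag{3}$$

Fix $j$ and set $\lambda=2^{-j-2}$. Add a node $s$ with an edge of probability 1 to each node of $S$ and an edge of probability $\lambda$ to each node of $O$. The sets $F$ and $R$ and the events $\mathcal E_c$ keep their meaning and depend only on the edges of $G$. Let $\mathcal A=\{s\not\leadsto t\}$.

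*The exploration.* Start with $D=\{t\}$. While $G$ has an unrevealed edge $e=(y,z)$ with $z\in D$ and $y\notin D$, reveal the first such edge in a fixed order, and add $y$ to $D$ if it is live. Edges leaving $s$ are never revealed. The process ends with $D=R$ after boundedly many steps. With $\mathcal G$ denoting the history, define the martingales

$$W=\Pr[\mathcal A\mid\mathcal G],\qquad Z_c=\Pr[\mathcal A,\ c\leadsto t\mid\mathcal G],\qquad X_c=\Pr[\mathcal A\cap\mathcal E_c\mid\mathcal G].$$

We mark initial values by "init" and final values by "fin". The edges leaving $s$ are independent of those of $G$, so

$$W^{\rm fin}=\mathbf 1_{R\cap S=\emptyset}(1-\lambda)^N,\qquad Z_c^{\rm fin}=\mathbf 1_{c\in R}W^{\rm fin},\qquad X_c^{\rm fin}=W^{\rm fin}\Pr[\mathcal E_c\mid\mathcal G^{\rm fin}].\tag{4}$$

*One step.* Suppose that the next edge is $e=(y,z)$, with probability $p$. If $p=1$ or $W=0$, none of the martingales moves, and we set $\nu=0$.

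Otherwise, use superscripts 0 and 1 for the next values when $e$ is blocked and live, respectively. Let $\Pr^0$ be the product measure in which the revealed edges have their observed states and $e$ is blocked.

The node $z$ reaches $t$ through revealed live edges. Therefore, after $e$ is switched from blocked to live, $\mathcal A$ holds if and only if both $\mathcal A$ and $s\not\leadsto y$ held before. In that case $y\notin F$, so the switch does not change $F$. Consequently,

$$\begin{aligned}
W^1&=\Pr\nolimits^0[\mathcal A,\ s\not\leadsto y],\\
X_c^1&=\Pr\nolimits^0[\mathcal A,\ s\not\leadsto y,\ \mathcal E_c],\\
Z_c^1&\ge\Pr\nolimits^0[\mathcal A,\ s\not\leadsto y,\ c\leadsto t].
\end{aligned}$$

Write $W^1=(1-\alpha)W^0$, where $\alpha\in[0,1]$, and apply Lemma 2 under $\Pr^0$. The events $\{s\not\leadsto y\}$ and $\mathcal E_c$ are decreasing functions of $\mathcal C$. On $\mathcal A$, the conditional probability of $c\leadsto t$ given $\mathcal C$ is the probability of this connection after the nodes reached from $s$ are deleted. This is also decreasing in $\mathcal C$. We obtain

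$$(1-\alpha)X_c^0\le X_c^1\le X_c^0,\qquad Z_c^1\ge(1-\alpha)Z_c^0.\tag{5}$$

Let primes denote the random next values. Put $U=W'/W$ and $\nu=\mathrm{Var}(U\mid\mathcal G)$. Since $W=(1-p\alpha)W^0$,

$$\nu=\frac{p(1-p)\alpha^2}{(1-p\alpha)^2},\qquad 0\le U\le\frac{10}9.$$

By (5), we have $Z_c\ge(1-p\alpha)Z_c^0$ and $X_c\ge(1-p\alpha)X_c^0$. Using (5) again,

$$Z_c^0-Z_c^1\le\frac{\alpha Z_c}{1-p\alpha},\qquad 0\le X_c^0-X_c^1\le\frac{\alpha X_c}{1-p\alpha}.$$

The first difference may be negative, but the second is not. It follows that

$$\mathbb E[Z_c'X_c'\mid\mathcal G]=Z_cX_c+p(1-p)(Z_c^0-Z_c^1)(X_c^0-X_c^1)\le e^{\nu}Z_cX_c.\tag{6}$$

Next, for $0\le U\le10/9$,

$$\sqrt U=\frac{1+U}2-\frac{(U-1)^2}{2(1+\sqrt U)^2}\le\frac{1+U}2-\frac{(U-1)^2}9.$$

As $U$ has conditional mean 1, this gives

$$\mathbb E[\sqrt{W'}\mid\mathcal G]\le e^{-\nu/9}\sqrt W.\tag{7}$$

*All steps.* Let $Q$ be the sum of $\nu$ over the exploration. Each $\nu$ is determined before its step and does not depend on $c$. Iterating (6), and using (4) and $X_c^{\rm init}\le\delta$, we get

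$$\mathbb E\big[\mathbf 1_{c\in R}\mathbf 1_{\mathcal E_c}(W^{\rm fin})^2e^{-Q}\big]\le\delta Z_c^{\rm init}.$$

Multiply by $\lambda$ and sum over $c\in O$. On the right,

$$\lambda\sum_{c\in O}Z_c^{\rm init}\le\mathbb E[\lambda N(1-\lambda)^N]\le\Pr[N\ge1]/e\le f/e.$$

On $\mathcal B_j$, all $N$ nodes of $R\cap O$ satisfy their events $\mathcal E_c$. Also $1/4\le\lambda N<1/2$, and hence $W^{\rm fin}\ge1/2$. Therefore

$$\mathbb E[\mathbf 1_{\mathcal B_j}e^{-Q}]\le16\delta f/e\le6\delta f.\tag{8}$$

Iterating (7) gives $\mathbb E[\sqrt{W^{\rm fin}}\,e^{Q/9}]\le1$. On the other hand, $\mathbb E[\sqrt{W^{\rm fin}}]\ge\mathbb E[W^{\rm fin}]=\Pr[\mathcal A]\ge1-f$. Subtracting, and again using $W^{\rm fin}\ge1/2$ on $\mathcal B_j$,

$$\mathbb E[\mathbf 1_{\mathcal B_j}(e^{Q/9}-1)]\le\sqrt2\,f.\tag{9}$$

Apply (8) to the part of $\mathcal B_j$ where $e^Q\le\delta^{-9/10}$, and (9) to the rest. This yields

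$$\Pr[\mathcal B_j]\le6\delta^{1/10}f+\frac{\sqrt2\,f}{\delta^{-1/10}-1}\le9\delta^{1/10}f,$$

which is (3). ∎

## 4 SENTINELS THAT ARE NOT SEEDS

To use Theorem 2, we need $Y_c(F)$ for all candidates $c$ at once. In this section, node weights may sum to less than 1, so that the results apply to $G-F$.

**Theorem 3.** *Consider an IC network with $b(V)\le1$, and let $\epsilon,\delta,\rho\in(0,1/2]$ and $\ell=\lceil\log_2(1/\delta)\rceil$. In $(m+n)\,\ell\cdot(\log(n\ell/\rho)/\epsilon)^{O(1)}$ time, one can compute numbers $\hat q_v$ such that, with probability at least $1-\rho$,*

$$|\hat q_v-\mathsf I(\{v\})|\le\epsilon\max\{\mathsf I(\{v\}),\delta\}\quad\text{for all }v\in V.$$

The algorithm follows the design of Feng et al. [10]. Saved search states, layers chosen by a pilot run, deferred expansion, and the prediction martingale all appear in their work. Their running time is $\widetilde O(nm/\epsilon^2)$. Our addition is Lemma 4, which replaces the factor $n$ by $\ell$ and logarithmic factors.

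### 4.1 SPLIT Algorithm

In Sections 4.1 and 4.2, *all edges are reversed*. An RR set is then the set reached from a random root, and the quantity to be estimated is

$$q_v=\sum_tb(t)\Pr[t\leadsto v].$$

SPLIT maintains a sentinel set $B$ and a pool of *tasks*. A task $(y,D,a)$ is a saved search that starts at $y$, avoids $D$ and the current sentinels, and has weight $a$. Each round chooses a set $A$ of new sentinels. Searches through $A$ are saved as tasks, so later rounds never expand those nodes again.

**Algorithm 1: RUN$(y,D,A)$**

1. Call SPREAD$(y)$.
2. While the queue is not empty, remove a node $z$ from it. For each edge $e=(z,y')$ in turn, if $y'\notin D$, perform an *edge step*:
   - emit the record $(y',D,p(e))$, with the current value of $D$;
   - with probability $p(e)$, call SPREAD$(y')$.

Here SPREAD$(y)$ does nothing if $y\in D$. Otherwise it *visits* $y$ and adds it to $D$. If $y\in A$, it puts $y$ in the queue. If $y\notin A$, it samples the outgoing edges of $y$ and calls itself on the heads of the live ones.

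A *batch with unit $u$ and set $A$* executes RUN$(y,D\cup B,A)$ a Poisson$(a/u)$ number of times for each task $(y,D,a)$. All counts and runs are independent.

**Algorithm 2: SPLIT$(\epsilon,\delta)$**

1. Set $B=\emptyset$, and create the task $(t,\emptyset,b(t))$ for each $t\in V$. Set $\kappa=c_0\ell H_n\epsilon^{-2}\ln(2n\ell)$ for a large constant $c_0$.
2. For $i=1,\dots,\ell$, with $\theta_i=2^{-i}$ and $u_i=\theta_i/\kappa$:
   - Run a pilot batch with unit $u_i$ and set $\emptyset$. For each $v\notin B$, set $\hat q_v$ to $u_i$ times the number of runs that visit $v$.
   - Let $A_i=\{v\notin B:\hat q_v\ge\theta_i\}$.
   - Run a fresh batch with unit $u_i$ and set $A_i$. Afterwards, turn each record $(y,D,p)$ into a task $(y,D,u_ip)$, keeping the old tasks.
   - Add $A_i$ to $B$, and delete the tasks that start in $B$.
3. Return the latest value of $\hat q_v$ for every $v$.

### 4.2 Theoretical Analysis

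The first lemma bounds the effect of a whole layer of sentinels on another node.

**Lemma 4.** *For every nonempty $A\subseteq V$ and every $v\in V$,*

$$\Pr[A\leadsto v]\cdot\min_{z\in A}q_z\le H_{|A|}\,q_v.$$

**Proof.** For a live-edge graph $g$, let $A(g,D)$ be the set of nodes of $A$ that reach $v$ in $g-D$. Draw a root according to $b$, with no root with probability $1-b(V)$. Let $z_1,z_2,\dots$ be the nodes reached from it in $g$, in breadth-first order. Let $R$ be their set, and put $D_j=\{z_1,\dots,z_j\}$. With $0/0=0$, define

$$\Phi=\sum_j\frac{|A(g,D_{j-1})\setminus A(g,D_j)|}{|A(g,D_{j-1})|}.$$

The sets $A(g,D_j)$ decrease, so $\Phi\le H_{|A|}$. If the $j$-th term is positive, then $z_j$ reaches $v$, and so $v\in R$. Hence $\mathbb E[\Phi]\le H_{|A|}q_v$.

The root and the edges leaving nodes of $D_{j-1}$ determine whether $z_j$ exists and which node it is. Given these, the $j$-th term depends only on the edges of $G-D_{j-1}$, which are unrevealed. Its mean is therefore unchanged if we keep the sets $D_j$ and replace $A(g,\cdot)$ by $A(g',\cdot)$, for an independent copy $g'$.

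Put $A'=A(g',\emptyset)$. Increasing each denominator to $|A'|$ and telescoping gives

$$\mathbb E[\Phi]\ge\mathbb E\left[\frac{|A'\setminus A(g',R)|}{|A'|}\right]\ge\mathbb E\left[\frac{|A'\cap R|}{|A'|}\right]\ge\Pr[A'\ne\emptyset]\min_{z\in A}q_z.$$

The last step uses the independence of $A'$ and $R$. ∎

Let $r_D(y,v)=\Pr[y\leadsto v\text{ in }G-D]$, which is 0 if $y$ or $v$ lies in $D$.

**Lemma 5.** *Fix $v\notin A$ and put $h=\Pr[A\leadsto v]$. For one execution of RUN$(y,D,A)$, let $\Gamma$ be the sum of $p\cdot r_{D'\cup A}(y',v)$ over its records $(y',D',p)$. Then*

$$\mathbb E[\Gamma]=r_D(y,v)-r_{D\cup A}(y,v),\qquad \mathbb E[\Gamma^d]\le d!\,h^{d-1}\mathbb E[\Gamma]\quad(d\ge2).$$

**Proof.** The whole run visits $v$ with probability $r_D(y,v)$. Its first call to SPREAD does so with probability $r_{D\cup A}(y,v)$.

Let $\Gamma_j$ be the term contributed by the $j$-th edge step, or 0 if there is no such step. It is determined before that step, and it equals the conditional probability that the step visits $v$. Summing over $j$ proves the identity.

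If $v$ is visited in step $j$ or later, there is a live path from $A$ to $v$ made of edges that were unrevealed before step $j$. Thus the conditional mean of $\sum_{j'\ge j}\Gamma_{j'}$, given the history before step $j$, is at most $h$. As in the standard argument of Khas'minskii, write

$$\Gamma^d\le d!\sum_{j_1\le\dots\le j_d}\Gamma_{j_1}\cdots\Gamma_{j_d},$$

and apply this conditional bound successively to the sums over $j_d,\dots,j_2$. ∎

**Proof of Theorem 3.** At the start of round $i$, define for each $v\notin B$

$$M_i(v)=\sum_{(y,D,a)}a\cdot r_{D\cup B}(y,v),$$

where the sum is over the pool. Then $M_1(v)=q_v$. In either batch of round $i$, the number of runs that visit $v$ is Poisson with mean $M_i(v)/u_i$. For $v\notin B\cup A_i$, Lemma 5 shows that

$$M_{i+1}(v)-M_i(v)=u_i\sum_{\rm runs}\Gamma-\mathbb E\Big[u_i\sum_{\rm runs}\Gamma\Big].\tag{10}$$

The sum is over the second batch, and the expectation is conditional on everything before that batch. In particular, if $q_v=0$, then $M_i(v)$ and $\hat q_v$ remain 0 almost surely. We ignore such nodes below.

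*Accuracy.* Call round $i$ *accurate* if every node $v$ outside $B$ at its start satisfies

$$|M_i(v)-q_v|\le\frac\epsilon4q_v,\qquad|\hat q_v-M_i(v)|\le\frac\epsilon4\max\{q_v,\theta_i\}.\tag{11}$$

In an accurate round, the nodes of $A_i$ have $q_v\ge\theta_i/2$, and the nodes left outside $B$ have $q_v<2\theta_i$. Since $\theta_\ell\le\delta$, the output meets the required bound if all rounds are accurate.

Suppose that rounds $1,\dots,i$ are accurate, which is determined before the second batch of round $i$. Lemma 4 gives

$$u_i\Pr[A_i\leadsto v]\le\sigma,\qquad\text{where }\sigma=2H_nq_v/\kappa.$$

For $|\lambda|\sigma\le1/2$, Lemma 5 bounds the logarithm of the conditional moment generating function of (10):

$$\sum_{(y,D,a)}\frac a{u_i}\sum_{d\ge2}\frac{(\lambda u_i)^d\,\mathbb E[\Gamma^d]}{d!}\le|\lambda|M_i(v)\sum_{d\ge2}(|\lambda|\sigma)^{d-1}\le4\lambda^2\sigma q_v.$$

Set the increments to zero from the first round that is inaccurate or makes $v$ a sentinel. Taking $\lambda=\pm\epsilon/(32\ell\sigma)$, a given partial sum of the increments exceeds $\epsilon q_v/4$ in absolute value with probability at most

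$$2\exp\left(-\frac{\epsilon^2\kappa}{512\,\ell H_n}\right).$$

When the first condition in (11) holds, the Chernoff bound for Poisson variables shows that the second fails with probability at most $2e^{-\Omega(\epsilon^2\kappa)}$. By a union bound over nodes and rounds, all rounds are accurate with probability at least $7/8$, provided that $c_0$ is large.

*Running time.* Count only rounds $i$ whose predecessors are accurate and for which the first condition in (11) holds. In such a round, each $v\notin B$ has $q_v\le4\theta_i$ and receives at most $2\kappa q_v/\theta_i$ visits per batch in expectation. Summing this geometric series, $v$ receives $O(\kappa)$ visits in total.

A visit handles each outgoing edge once, and every run visits its starting node. The expected number of operations, including task insertions and deletions, is therefore $O(\kappa(m+n))$.

Store $B$ in a global array, and store the sets $D$ in persistent balanced search trees so that they need not be copied. Store the tasks in a balanced tree with subtree weight sums. A batch draws the Poisson total number of runs and then samples tasks in proportion to their weights. Each operation takes $O(\log(n\kappa))$ time.

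Abort when the operation count exceeds eight times the above bound on its mean. A trial then finishes with accurate output with probability at least $3/4$. Coordinatewise medians of $O(\log(1/\rho))$ trials give the theorem. ∎

### 4.3 Testing All Candidates

We return to the original edge directions.

**Lemma 6.** *Let $\eta,\delta,\rho\in(0,1/2]$. Given $x$ and thresholds $\tau_c\ge\delta$, a procedure FILTER returns, with probability at least $1-\rho$, a set $P$ with*

$$\{c\in C:\gamma_c(x)\ge\tau_c\}\ \subseteq\ P\ \subseteq\ \{c\in C:\Delta_c(x)\ge(1-\eta)\tau_c\}.\tag{12}$$

*It uses $O(K\eta^{-2}\log(n/\rho))$ forward cascades, each followed by one application of Theorem 3 with parameters $\eta/8$ and $\delta$.*

**Proof.** For each sampled set $F$, estimate all $Y_c(F)$ by Theorem 3, with total failure probability $\rho/2$. Put $c$ in $P$ if the average of $\min\{\hat Y_c,K\tau_c\}$ is at least $(1-\eta/2)\tau_c$.

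Let $\bar\varphi_c$ be the same average with the exact values $Y_c(F)$. The estimation errors change this average by at most $(\eta/8)(\bar\varphi_c+\tau_c)$. By the Chernoff bound for variables in $[0,K\tau_c]$, the following hold for all $c$ with probability at least $1-\rho/2$.

- If $\gamma_c(x)\ge\tau_c$, then $\varphi_c(\tau_c)\ge\tau_c$, and $\bar\varphi_c\ge(1-\eta/4)\tau_c$.
- If $\Delta_c(x)<(1-\eta)\tau_c$, then $\varphi_c(\tau_c)<(1-\eta)\tau_c$, and $\bar\varphi_c<(1-3\eta/4)\tau_c$.

The candidate is accepted in the first case and rejected in the second. ∎

## 5 SEED SELECTION

It remains to select seeds with polylogarithmically many calls to FILTER. We use continuous greedy with decreasing thresholds [2] and add random feasible sequences, in the spirit of [3]. We give the full analysis because (12) is weaker than access to marginal gains.

### 5.1 CLIP Algorithm

Choose $\eta=\Theta(\epsilon)$, with a sufficiently small constant, such that $\eta\le1/20$ and $1/\eta$ is an integer. Set

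$$K=\left(\frac{9(1+\log_2n)}\eta\right)^{10},\qquad\zeta=\frac\eta{1+\eta^{-1}\ln n}.$$

Then $\xi=\eta$ in Theorem 2. Let $O$ be an optimal solution.

**A common form for the constraints.** For a matroid, let $\mathcal I$ be its family of independent sets, and put $w_c=1$ and $\beta=1$.

For a budget, we may assume that $\omega<1/3$, since otherwise the claimed ratio is negative. Add $\eta/n$ to every cost, so that $w(O)\le1+\eta$, and put

$$\bar\omega=\omega+\eta/n,\qquad\mathcal I=\{T\subseteq C:w(T)\le1-\bar\omega\},\qquad\beta=\frac{1-2\bar\omega}{1+\eta}\ge1-2\omega-2\eta.$$

Call $c$ *addable* to $T$ if $c\notin T$ and $T\cup\{c\}\in\mathcal I$. In both cases,

$$\text{if }T\in\mathcal I,\ O'\subseteq O,\text{ and no node of }O'\text{ is addable to }T,\text{ then }w(T)\ge\beta\,w(O').\tag{13}$$

For a matroid, this holds because $T$ is a base of $T\cup O'$. For a budget, either $O'\subseteq T$ or $w(T)>1-2\bar\omega$.

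Divide the candidates into $O(\log(n/\eta))$ *classes*, so that costs within a class differ by a factor of at most 2.

**Thresholds.** Let $M=\max_{c\in C}\mathsf I(\{c\})$. Then $\mu/n\le M\le OPT$. Theorem 3, with parameters $1/4$ and $\mu/n$, gives an estimate $\hat M\in[3M/4,5M/4]$, which we raise to $\mu/n$ if necessary. Put $\tau_i=(1-\eta)^i\cdot2\hat M/\min_cw_c$, and let $J$ be the first index with $\tau_J\le\eta\hat M/(2n)$. Then $J=O(\eta^{-1}\log(n/\eta))$, and

$$\tau_0w_c>M\ \text{ for all }c\in C,\qquad\tau_J\,w(O)\le\eta\,OPT.\tag{14}$$

For $T\subseteq C$, let $x[T]$ be obtained from $x$ by replacing $x_c$ with $x_c+\eta(1-x_c)$ for each $c\in T$. This gives every node of $T$ an extra independent chance $\eta$ of being a seed. Thus, adding $c$ to $T$ increases $\mathsf I(x[T])$ by exactly $\eta\,\Delta_c(x[T])$.

**Algorithm 3: SATURATE$(U,\tau)$**, which reads $x$ and updates $T$

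1. Call FILTER at $x[T]$ with thresholds $\tau w_c$. Keep in $U$ only the accepted nodes that are addable to $T$.
2. If $U=\emptyset$, return.
3. Let $j$ be the number of nodes added so far in this call. Perform a *block* of $\lfloor\zeta j\rfloor+1$ draws. Each draw adds to $T$ a uniformly random node of $U$ that is currently addable. End the block early if there is none.
4. Go to Line 1.

**Algorithm 4: One trial of CLIP**

1. Set $x=0$.
2. Repeat the following *phase* $1/\eta$ times:
   - Set $T=\emptyset$.
   - For $i=1,\dots,J$ and for each class $U$, call SATURATE$(U,\tau_i)$ on a copy of $U$.
   - Record $T$, and set $x\leftarrow x[T]$.
3. Let $y$ be the average of the indicator vectors of the recorded sets. Round $y$ to a feasible set $S$.

**Rounding.** For a matroid, extend the recorded sets to bases and apply Lemma 1.

For a budget, use randomized pipage rounding [1, 7]. While two coordinates $c,c'$ are fractional, move along the line with direction $w_{c'}\mathbf 1_c-w_c\mathbf 1_{c'}$ to one of its two endpoints in the unit cube, with mean displacement zero. The cost is preserved. The function $\mathsf I$ is convex on this line, since it is multilinear with nonpositive mixed derivatives. Finally, round up the last fractional coordinate, which costs at most $\bar\omega$.

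In both cases $S$ is feasible and $\mathbb E[\mathsf I(S)\mid y]\ge\mathsf I(y)$.

CLIP runs $O(\eta^{-1}\log n)$ trials and returns the set with the largest estimated influence. To evaluate a set $S$, it adds a node of weight zero with edges of probability 1 to $S$, and applies Theorem 3 with parameters $\eta$ and $\mu/2$.

### 5.2 Theoretical Analysis

We assume that $\hat M$ is accurate. We analyze the process in which any output of FILTER that violates (12) is replaced by one that satisfies it. This process agrees with the algorithm unless some call fails.

During a call to SATURATE, say that $c$ is *good* if it is addable and $\Delta_c(x[T])\ge(1-\eta)\tau w_c$. As $T$ grows, a node can stop being good but cannot become good.

**Lemma 7.** *SATURATE makes $O(\zeta^{-1}\log n)$ calls to FILTER. Let $T^+$ be the set of nodes that it adds. Conditioned on its starting state, the expected increase of $\mathsf I(x[T])$ is at least $\eta(1-\eta)(1-4\eta)\,\tau\,\mathbb E[w(T^+)]$.*

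**Proof.** A complete block raises $j$ to at least $\max\{1,(1+\zeta)j\}$, and an incomplete block is the last one. This bounds the number of calls, whether or not FILTER is correct.

Call a draw *safe* if, just before it, at least $(1-\eta)|U|$ nodes of $U$ are good. A safe draw picks a good node with conditional probability at least $1-\eta$. By (12), the first draw of each block is safe.

If a block contains an unsafe draw, the next execution of Line 1 leaves fewer than $(1-\eta)|U|$ nodes, again by (12). There are at most $1+\eta^{-1}\ln n$ such blocks. Each contains at most $\zeta|T^+|$ unsafe draws, so there are at most $\eta|T^+|$ unsafe draws in total.

The expected number of nodes that are not good when added is therefore at most $2\eta\,\mathbb E|T^+|$. Costs within a class differ by a factor of at most 2, so the expected cost of these nodes is at most $4\eta\,\mathbb E[w(T^+)]$. Every good node $c$ increases the objective by at least $\eta(1-\eta)\tau w_c$, and no node decreases it. ∎

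**Lemma 8.** *Suppose that a phase starts at $x$ and ends at $x'$. With $\beta'=\beta(1-\eta)^2(1-4\eta)$,*

$$\mathbb E[\mathsf I(x')]-\mathsf I(x)\ge\eta\beta'\big((1-2\eta)OPT-\mathbb E[\mathsf I(x')]\big).$$

**Proof.** Let $T_i$ be the set $T$ after all classes have been processed at threshold $\tau_i$, and let $T_0=\emptyset$. Put

$$O_i=\{c\in O:\gamma_c(x')\ge\tau_iw_c\}.$$

By (14), $O_0=\emptyset$. Clipped gains are nonincreasing, so FILTER never rejects a node of $O_i$ at threshold $\tau_i$. Such a node leaves $U$ only when it is no longer addable. Hence (13) gives $w(T_i)\ge\beta\,w(O_i)$.

Let $\Theta=\sum_{i=1}^J\tau_i\,w(T_i\setminus T_{i-1})$. The thresholds decrease, so summation by parts gives

$$\Theta\ge\beta\sum_{i=1}^J\tau_i\,w(O_i\setminus O_{i-1})\ge\beta(1-\eta)\sum_{c\in O_J}\gamma_c(x').$$

By (14), the clipped gains of the nodes in $O\setminus O_J$ add up to at most $\eta\,OPT$. By Theorem 2 and monotonicity,

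$$\sum_{c\in O}\gamma_c(x')\ge(1-\eta)OPT-\mathsf I(x').$$

Thus $\Theta\ge\beta(1-\eta)\big((1-2\eta)OPT-\mathsf I(x')\big)$. Summing Lemma 7 over the calls in the phase gives $\mathbb E[\mathsf I(x')]-\mathsf I(x)\ge\eta(1-\eta)(1-4\eta)\mathbb E[\Theta]$, and the lemma follows. ∎

**Proof of Theorem 1.**

*Approximation ratio.* Let $d$ and $d'$ be the values of $(1-2\eta)OPT-\mathbb E[\mathsf I(x)]$ before and after a phase. Lemma 8 gives $d'\le d/(1+\eta\beta')$. After $1/\eta$ phases,

$$\mathbb E[\mathsf I(x)]\ge(1-2\eta)\big(1-(1+\eta\beta')^{-1/\eta}\big)OPT\ge\big(\beta(1-1/e)-O(\eta)\big)OPT.$$

Here we use $1-e^{-\beta}\ge\beta(1-1/e)$ for $\beta\in[0,1]$.

A node that lies in $j$ recorded sets has $x_c=1-(1-\eta)^j\le\eta j=y_c$. Hence $\mathsf I(y)\ge\mathsf I(x)$, and the rounded set satisfies the same lower bound in expectation.

Since $\mathsf I(S)\le OPT$ always holds, each trial comes within $\eta\,OPT$ of this bound with probability at least $\eta$. With probability at least $1-1/(2n)$, some trial does so. Selecting by estimated influence loses at most another $2\eta\,OPT$. Substituting the values of $\beta$ and choosing $\eta/\epsilon$ small enough gives the stated ratios.

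*Failure probability.* The numbers of trials, phases, thresholds, classes and blocks are all $(\log n/\epsilon)^{O(1)}$. We can therefore choose the failure probabilities of FILTER and of the other estimates so that they add up to at most $1/(2n)$. This costs only logarithmic factors.

*Running time.* Every threshold $\tau_iw_c$ is $\Omega(\eta^2\mu/n^3)$. Each application of Theorem 3 thus has $\ell=O(L+\log(n/\eta))$. Since $K=(\log n/\epsilon)^{O(1)}$, Lemma 6 shows that there are $(\log n/\epsilon)^{O(1)}$ such applications and forward cascades. Their total time is $O(\mathcal T)$.

A node that is not addable never becomes addable within a phase. A block can therefore be generated by scanning one random permutation of $U$, with $O(n)$ feasibility tests. For partition matroids and budgets, a test takes constant time and rounding takes $O(n/\eta)$ time. For a general matroid, the tests are independence queries, and rounding uses $O((n+r^2)/\eta)$ further queries and operations per trial. ∎

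## 6 ADDITIONAL RELATED WORK

Cohen et al. [9] maintain reachability sketches on the uncovered parts of a fixed collection of live-edge graphs. Spaeh et al. [17] combine such sketches with a low-adaptivity optimizer and obtain time nearly linear in the total size of the collection. This is the closest algorithmic precedent for Section 5. It does not by itself give a bound nearly linear in the network. In the example of Section 1, $\Omega(n)$ sampled graphs are needed in expectation before the edge of the best candidate is live once.

Feng et al. [10] approximate two-terminal reliability to relative error on general directed graphs. Their bound does not depend on how small the probability is, whereas Theorem 3 depends on $\log(1/\delta)$. Restarting simulations from saved states is also the basis of splitting methods for rare events, such as RESTART [19].

Lemmas 3 and 4 are related to the inequality

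$$\Pr[o\leftrightarrow v]\ge\Pr[o\leftrightarrow A]\min_{z\in A}\Pr[z\leftrightarrow v],$$

which Kozma and Nitzan [14] conjectured for undirected percolation; see [21] for a proof. Lemma 4 is a directed counterpart with a logarithmic loss. Lemma 3 with $\mathcal E_c=\{S\not\leadsto c\}$ is a directed counterpart for probabilities close to 1. Our application needs it for general decreasing events, because a candidate can lose its gain without being activated itself. Neither proof uses the undirected inequality.

## 7 CONCLUSION

Under the IC model, influence maximization with an arbitrary candidate set and quotas on disjoint groups admits a $(1-1/e-\epsilon)$-approximation in nearly linear time, for every number of seeds. The sentinels that shorten reverse searches need not be seeds, and polylogarithmically many forward cascades suffice to guide the selection. We leave open the same ratio in nearly linear time for budgets with large individual costs, an extension to the Linear Threshold model, and a dependence on $\log n$ and $1/\epsilon$ small enough for practical use.
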